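\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\del}{\delta}
\newcommand{\p}{\partial}
\newcommand{\uh}{\underline{h}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{Var}}

\title[Minimax rates with jump-driven system noise]{Minimax rates for mean reversion in linear mixed-effects models with jump-driven system noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far Gaussian quasi-likelihood estimation can be improved in the linear mixed-effects model whose system noise is an integrated L\'evy-driven Ornstein--Uhlenbeck process. Let $N$ individuals with affine trends be measured at about $n$ well-spread times in a fixed period, where $n$ is large and at most polynomial in $N$. Assume finite moments, i.i.d.\ measurement errors with finite Fisher information, and a weak monotonicity condition on the L\'evy density. We prove that the minimax mean squared error for the mean-reversion parameter is of order $1/(NJ_n)$, where $J_n$ is an explicit functional of the driving process. It is of order $n^{(2-\alpha)/(2+3\alpha)}$ for tempered $\alpha$-stable drivers and $n/(\log n)^4$ for variance-gamma drivers, and it is bounded exactly when there is a Gaussian component. A stepwise estimator attains this rate without knowing the noise distributions. In contrast, the asymptotic variance of the Gaussian quasi-likelihood estimator has a positive lower bound free of $n$. If the errors are only known to be uncorrelated, then on every fixed grid of visit times a bound free of $n$ applies to all estimators as $N\to\infty$.
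\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

A longitudinal study measures each of many individuals repeatedly, usually at times that differ between individuals. Taylor, Cumberland and Sy \cite{TCS} described such data by adding an integrated Ornstein--Uhlenbeck (OU) process to a linear mixed-effects model. Its mean-reversion parameter $\lam$ governs how long an individual keeps the current slope. For the Gaussian model, local asymptotic normality and efficiency were established in \cite{IMT}. Non-Gaussian system noises were fitted by numerical maximum likelihood in \cite{Asar}.

Imamura and Masuda \cite{IM} allowed any driving L\'evy process with finite moments, and measurement errors that are merely uncorrelated. For $N\to\infty$ individuals, they obtained asymptotic normality at rate $\sqrt N$ and a polynomial tail estimate for the joint and the stepwise Gaussian quasi-maximum likelihood estimators (GQMLEs). These estimators use only means and covariances, and \cite{IM} does not say how much is lost as a result. We study the loss as a function of the number $n$ of visits per individual. It turns out to depend on the small jumps of the driver, and on whether the errors are independent or only uncorrelated.

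It is known that jumps help in drift estimation when the driven process itself is observed without error. For a locally $\alpha$-stable driver, $n$ observations per unit time carry information of order $n^{2/\alpha-1}$ per unit time; see \cite{AJ,Mas10,CG,IKM}, and \cite{KaM,KuM} for recent work. Information bounds for integrated or noisy observations of diffusions are given in \cite{GG,GJ}. For Wiener-driven mixed-effects models observed at high frequency, the drift estimators of \cite{DM} have rate $\sqrt N$. In the present model the jump process is hidden behind both an integration and a measurement error. We know of no earlier determination of the optimal rate in this situation. Our results require neither symmetry nor local stability.

\subsection{Setup and objective}\label{sec:setup}

We scale time so that the follow-up period is $[0,1]$. Individual $i\le N$ is observed at non-random times $0<t_{i1}<\dots<t_{in_i}\le1$:
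\begin{equation}\label{model}
Y_{ij}=X_i(t_{ij})^\top\beta+Z_i(t_{ij})^\top b_i+W_i(t_{ij})+\ep_{ij},
\end{equation}
where
\[
W_i(t)=\int_0^t\zeta_i(s)\,ds,\qquad \zeta_i(t)=\sig\int_{-\infty}^te^{-\lam(t-s)}\,dL_i(s).
\]
The standing assumptions are the following.
\begin{itemize}
\item $\sig>0$, and $\lam$ lies in a compact interval $\Lambda\subset(0,\infty)$ of positive length. The true value is $\lam_0$.
\item The $L_i$ are i.i.d.\ centered two-sided L\'evy processes with finite moments of all orders. Their Gaussian variance $c_0$ and L\'evy measure $\nu$ satisfy $c_0+\int x^2\nu(dx)=1$.
\item The error vectors are independent across individuals. Their entries are centered and uncorrelated, with variance $\sig_\ep^2>0$ and finite moments of all orders.
\item The covariates, the random effects $(b_i)$, the drivers $(L_i)$ and the errors are mutually independent.
\end{itemize}

For $u\ge0$ put
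\[
\Phi(u):=1+c_0u^2+\int(1\wedge u^2x^2)\,\nu(dx).
\]
For $n\ge1$, let $u_n$ be the positive solution of $u^2\Phi(u)^3=n$, and define
\begin{equation}\label{Jn}
J_n:=\frac{u_n^2}{\Phi(u_n)}=\frac{n}{\Phi(u_n)^4}.
\end{equation}
The function $\Phi$ is continuous and nondecreasing, and $\Phi(u)/u^2$ decreases to $c_0$. Hence
\begin{equation}\label{Jprop}
J_n\le n,\qquad J_n\le J_{an}\le aJ_n\quad(a\ge1),\qquad \lim_{n\to\infty}J_n=1/c_0\in[1,\infty].
\end{equation}
Table \ref{tab} lists examples.

\begin{table}[h]
\centering
\caption{Orders of $\Phi(u)$ and $J_n$ for large $u$ and $n$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Driving process & $\Phi(u)$ & $J_n$\\
\midrule
with a Gaussian component & $u^2$ & $1$\\
tempered $\alpha$-stable, $0<\alpha<2$ & $u^\alpha$ & $n^{(2-\alpha)/(2+3\alpha)}$\\
normal inverse Gaussian & $u$ & $n^{1/5}$\\
gamma, variance gamma & $\log u$ & $n/(\log n)^4$\\
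compound Poisson & $1$ & $n$\\
\bottomrule
\end{tabular}
\end{table}

Our objective is to identify $J_n$ as the order of the information on $\lam$ in $n$ visits.
\begin{enumerate}
\item Suppose that the errors are i.i.d.\ with finite Fisher information and that $\nu$ satisfies a weak monotonicity condition. Then, for every design, no estimator has minimax error of smaller order than $(\sum_iJ_{n_i})^{-1/2}$, even if everything except $\lam$ is known (Theorem \ref{thm:lower}).
\item Suppose that the errors are i.i.d., the individual trends are affine in time, and the gaps between visits are at most $1/n$, with $n$ large and at most polynomial in $N$. Then an estimator that needs only bounds on the parameters attains $(NJ_n)^{-1/2}$ (Theorem \ref{thm:upper}). Both results also cover a randomized treatment-by-time effect in the model without random slopes.
\item The asymptotic variance of the GQMLE of $\lam$ is at least $2\lam_0^2/(1+\lam_0)$ for every design (Proposition \ref{prop:gqmle}). Under the error assumption of \cite{IM}, and on any fixed grid, a minimax lower bound of the same order holds for all estimators (Theorem \ref{thm:uncor}).
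\end{enumerate}
Statements (1) and (2) include the regime of \cite{IM}, where $n$ is fixed and $N\to\infty$, and their constants do not depend on $n$.

\subsection{Outline}

Section \ref{sec:lower} proves the lower bound and shows that some condition on $\nu$ is needed. Section \ref{sec:upper} constructs and analyzes the estimator. Section \ref{sec:uncor} treats the GQMLE and uncorrelated errors.

\subsection{Basic notation}

We write $\|\cdot\|_p$ for the $L^p(P)$-norm and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Constants $C,C_p$ may change from line to line. Except in the proof of Theorem \ref{thm:uncor}, they never depend on $N$, on the design, or on the bandwidth $h$ introduced below. We often use the Marcinkiewicz--Zygmund inequality: for independent centered $\xi_j$ and $p\ge2$,
\begin{equation}\label{MZ}
\Big\|\sum_j\xi_j\Big\|_p\le C_p\Big(\sum_j\|\xi_j\|_p^2\Big)^{1/2}.
\end{equation}
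With $\gamma_\lam(x):=(1-e^{-\lam\max(x,0)})/\lam$, we have
\begin{equation}\label{Wker}
W_i(t)=\sig\int_\R\{\gamma_\lam(t-s)-\gamma_\lam(-s)\}\,dL_i(s).
\end{equation}

\section{Lower bound for arbitrary designs}\label{sec:lower}

\subsection{Assumptions and statement}

\begin{ass}\label{A:fisher}
The $\ep_{ij}$ are i.i.d.\ with an absolutely continuous density $p_\ep$ such that $\int(p_\ep')^2/p_\ep<\infty$.
\end{ass}

\begin{ass}\label{A:levy}
Either $c_0>0$, or $\nu(dx)=\rho(x)dx+\nu'(dx)$, where $\nu'$ is a finite measure and $\rho\ge0$ satisfies, for some $C_0\ge1$,
\[
\rho(x)\le C_0\,\rho(zx),\qquad x\ne0,\quad 1/2\le z\le1.
\]
\end{ass}

Assumption \ref{A:levy} holds if $\nu$ is finite. It also holds if, near the origin, $\nu$ has a density that is nonincreasing in $|x|$ on each side. Thus it covers every self-decomposable law of $L_1(1)$ and all of Table \ref{tab}.

In this section $\theta$ denotes one of two scalar parameters. It is either $\lam\in\Lambda$, or a component of $\beta$ whose covariates $x_i\in C^2[0,1]$ satisfy $x_i(0)=0$ and $|x_i'|+|x_i''|\le C$. All other parameters and distributions are held fixed, and $P_\theta$ is the law of the data.

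\begin{thm}\label{thm:lower}
Under Assumptions \ref{A:fisher} and \ref{A:levy} there is a constant $C_*$ such that, for every $N$, every design and all $\theta,\theta'$,
\begin{equation}\label{TV}
d_{TV}(P_\theta,P_{\theta'})\le C_*|\theta-\theta'|\Big(\sum_{i=1}^NJ_{n_i}\Big)^{1/2}.
\end{equation}
Consequently, if $|\theta-\theta'|=2r\le(2C_*)^{-1}(\sum_iJ_{n_i})^{-1/2}$, every estimator $\hat\theta$ satisfies
\[
\max\big\{P_\theta[|\hat\theta-\theta|\ge r],\ P_{\theta'}[|\hat\theta-\theta'|\ge r]\big\}\ge1/4.
\]
\end{thm}

The likelihood is not explicit, so we imitate a change of $\theta$ by changing the noises. Resizing the jumps reproduces most of the change, and the measurement errors absorb the rest. Integration by parts in the jump sizes goes back to Bismut \cite{Bis}; it is used for information bounds in \cite{CG,IKM}. Dividing a shift between independent noises is the idea behind Stam's inequality \cite{Stam}, and integration by parts with a controlled remainder is familiar from \cite{HM}. What is needed here is a resizing rule which corrects velocity and position together: if corrections arrive at rate $R$, it leaves a position error of order $R^{-2}$.

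\subsection{Proof of Theorem \ref{thm:lower}}

The second claim follows from \eqref{TV} by the two-point argument. To prove \eqref{TV} we may condition on the covariates and the random effects.

\subsubsection{Reduction to one individual}

Let $F$ be a smooth, compactly supported function of the data with $0\le F\le1$. For fixed noises, $\theta\mapsto Y$ is continuously differentiable in $L^2$ by \eqref{Wker}. For each $\theta$ and $i$ we shall construct a centered variable $\Xi_i$, depending only on the noises of individual $i$, such that
\begin{equation}\label{goal}
E\Big[\sum_j\p_{y_{ij}}F(Y)\,\p_\theta Y_{ij}\Big]=E[F(Y)\Xi_i],\qquad E[\Xi_i^2]\le CJ_{n_i}.
\end{equation}
The $\Xi_i$ are independent, so $|\p_\theta E[F(Y)]|\le\|\sum_i\Xi_i\|_2\le C(\sum_iJ_{n_i})^{1/2}$. Integrating in $\theta$ and taking the supremum over $F$ then gives \eqref{TV}. From now on we drop the index $i$ and write $n=n_i$.

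Define a process $\eta$ on $[-1,1]$ as follows. If $\theta=\lam$, let
\[
\eta(t)=\min(1,1+t)\,\p_\lam\zeta(t),\qquad \p_\lam\zeta(t)=-\int_{-\infty}^te^{-\lam(t-s)}\zeta(s)\,ds.
\]
If $\theta$ is a fixed effect, let $\eta(t)=\min(1,1+t)\,x'(\max(t,0))$. In both cases $\eta$ is adapted and absolutely continuous, $\eta(-1)=0$, and with $f:=\eta'+\lam\eta$,
\begin{equation}\label{eta}
\p_\theta Y_j=\int_0^{t_j}\eta(s)\,ds,\qquad \sup_tE[\eta(t)^2+f(t)^2]\le C.
\end{equation}

We use the following elementary identity. If $U$ has an absolutely continuous density $p$ with finite Fisher information, and $\ell=-p'/p$, then
\begin{equation}\label{ibp}
E[G'(U)]=E[G(U)\ell(U)]
\end{equation}
for every bounded $C^1$-function $G$ with bounded derivative. In particular $E[\ell(U)]=0$. Let $\ell_\ep=-p_\ep'/p_\ep$.

\subsubsection{Two simple cases}

Suppose that $c_0>0$, and let $\sqrt{c_0}\,B$ be the Brownian part of $L$. Since $\eta(t)=\int_{-1}^te^{-\lam(t-s)}f(s)ds$, the Malliavin derivative of $Y_j$ with respect to $B$ in the direction $f$ is $\sig\sqrt{c_0}\,\p_\theta Y_j$. The duality between this derivative and the It\^o integral \cite[Section 1.3]{Nua} gives the identity in \eqref{goal} with $\Xi=(\sig\sqrt{c_0})^{-1}\int_{-1}^1f\,dB$. Here $E[\Xi^2]\le C$, which suffices because $J_n\ge J_1>0$.

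Now let $c_0=0$. By \eqref{ibp}, the identity in \eqref{goal} holds with $\Xi=\sum_j(\p_\theta Y_j)\ell_\ep(\ep_j)$, and $E[\Xi^2]\le Cn=C\Phi(u_n)^4J_n$. This suffices when $\Phi(u_n)$ is at most a constant. We may therefore assume that
\begin{equation}\label{large}
\Phi(u_n)\ge4(1+\nu'(\R))+8C_0\max\Lambda.
\end{equation}

\subsubsection{Jumps that can be resized}

Let $v(s)=1\wedge u_n^2s^2$. By \eqref{large}, $\int v\rho\ge\frac34\Phi(u_n)$. Choose $\del>0$ with $\int_{|s|>\del}v\rho\ge\frac12\Phi(u_n)$, and set
\[
m(ds)=\frac{\rho(s)}{2C_0}1_{\{|s|>\del\}}\,ds,\qquad R=\int v\,dm.
\]
The measure $m$ is finite, and
\begin{equation}\label{Rlarge}
R\ge\Phi(u_n)/(4C_0)\ge2\lam.
\end{equation}
Fix a smooth probability density $\omega$ on $\R$, supported in $[1/2,1]$ and with finite Fisher information, and let $\ell_\omega=-\omega'/\omega$. The image of $m(ds)\,\omega(z)dz$ under $(s,z)\mapsto sz$ has a density which at $y$ is at most
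\[
\frac1{2C_0}\int\rho(y/z)\,z^{-1}\omega(z)\,dz\le\rho(y).
\]
Hence we may realize the driver on $(-1,1]$ as
\[
L(t)-L(-1)=\sum_{k:\,\tau_k\le t}s_kU_k+L'(t).
\]
Here $(\tau_k,s_k)$, ordered by time, is a Poisson point process on $(-1,1]\times\R$ with intensity $dt\,m(ds)$. The $U_k$ are i.i.d.\ with density $\omega$, and $L'$ is a L\'evy process started at time $-1$. These three objects and the past of $L$ before time $-1$ are independent.

\subsubsection{The resizing rule}

Define numbers $a_k$ and processes $D,Q,S$ recursively in time by
\begin{gather*}
D(t)=\eta(t)-\sum_{k:\,\tau_k\le t}a_ke^{-\lam(t-\tau_k)},\qquad Q(t)=\int_{-1}^tD(s)\,ds,\\
S=D+\frac R4Q,\qquad a_k=v(s_k)S(\tau_k-).
\end{gather*}
Thus $D$ and $Q$ are the errors in velocity and position that remain when the $k$th jump of $\zeta$ is changed by $a_k$. Put $T=RQ/4$. Between the times $\tau_k$,
\[
S'=f+(R/4-\lam)(S-T),\qquad T'=(R/4)(S-T).
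\]
Using $-2S(S-T)\le T^2/2$ and \eqref{Rlarge}, we get
\[
(S^2+T^2)'=2Sf+\frac R2(S^2-T^2)-2\lam S(S-T)\le2Sf+\frac R2S^2-\frac R4T^2.
\]
At $\tau_k$, the process $T$ is continuous and $S$ is multiplied by $1-v(s_k)$. So $S^2$ decreases by at least $v(s_k)S(\tau_k-)^2$.

By Gronwall's inequality, $\sup_t(S^2+T^2)$ is at most a non-random multiple of $\int f^2$, and hence is integrable. The compensation formula now shows that $y(t)=E[S(t)^2+T(t)^2]$ is absolutely continuous, with
\[
y'\le E\Big[2Sf-\frac R2S^2-\frac R4T^2\Big]\le\frac4RE[f^2]-\frac R4y .
\]
Since $y(-1)=0$, it follows from \eqref{eta} that
\begin{equation}\label{control}
\sup_tE[S(t)^2]\le CR^{-2},\qquad \sup_tE[Q(t)^2]\le CR^{-4}.
\end{equation}

\subsubsection{Integration by parts}

We have $\p_{U_k}\zeta(t)=\sig s_ke^{-\lam(t-\tau_k)}1_{\{t\ge\tau_k\}}$. By \eqref{eta} and the definition of $Q$,
\[
\p_\theta Y_j=\sum_k\frac{a_k}{\sig s_k}\,\p_{U_k}Y_j+Q(t_j)-Q(0).
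\]
The coefficient $a_k$ does not depend on $U_k,U_{k+1},\dots$, and neither $a_k$ nor $Q$ depends on the errors. Apply \eqref{ibp} to each $U_k$ and each $\ep_j$, conditionally on all other variables. This gives the identity in \eqref{goal} with
\[
\Xi=\sum_k\frac{a_k}{\sig s_k}\ell_\omega(U_k)+\sum_{j=1}^n\{Q(t_j)-Q(0)\}\ell_\ep(\ep_j).
\]
The terms of $\Xi$ are centered and mutually orthogonal. Since $v(s)^2/s^2\le u_n^2v(s)$, the compensation formula and \eqref{control} give
\[
E\Big[\sum_k\frac{a_k^2}{s_k^2}\Big]=\int_{-1}^1E[S(t)^2]\,dt\int\frac{v(s)^2}{s^2}\,m(ds)\le C\frac{u_n^2}{R}.
\]
As the number of jumps is Poisson, this bound also justifies the termwise integration by parts. Finally, \eqref{control}, \eqref{Rlarge} and \eqref{Jn} yield
\[
E[\Xi^2]\le C\Big(\frac{u_n^2}{R}+\frac n{R^4}\Big)\le CJ_n.
\]
This proves \eqref{goal} and the theorem. \qed

\subsection{A lattice example}

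When the jump sizes lie on a lattice at widely separated scales, the data can be more informative than $J_n$ indicates.

\begin{prop}
There is a driver with bounded jumps for which, with standard normal errors and $\theta=\lam$, no constant $C_*$ satisfies \eqref{TV}.
\end{prop}

\begin{proof}
Let $x_k=2^{-3^k}$, $c_0=0$ and $\nu=c\sum_{k\ge1}x_k^{-1}(\del_{x_k}+\del_{-x_k})$, where $c$ normalizes the variance. Take $N=1$, $\sig=1$, no fixed or random effects, and $\lam_0$ in the interior of $\Lambda$. Write $x=x_k$, $n=\lceil x^{-11/2}\rceil$ and $t_j=j/n$, and let $k\to\infty$. We have $\Phi(1/x)\asymp1/x$, so $u_n\ge1/x$ for large $k$. Hence $J_n\le Cnx^4$ and $x\sqrt{J_n}\to0$. It suffices to show that $d_{TV}(P_{\lam_0},P_{\lam_0+x})\to1$.

Jumps of size at least $x$ are integer multiples of $x$ and arrive at rate $O(1/x)$. The smaller jumps have total variance $O(x^3)$. Thus $L(1)-L(0)\in x\mathbb Z+o_p(x)$. Moreover, with $h=x^{11/10}$, the oscillation of $\zeta$ on each of $[0,h]$ and $[1-h,1]$ is $o_p(x)$. Since $(nh^3)^{-1/2}=o(x)$, least-squares lines on these two windows estimate $\zeta(0)$, $\zeta(1)$ and $W(1)$ with errors $o_p(x)$. We obtain a statistic which, for $\lam\in\{\lam_0,\lam_0+x\}$, equals
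\[
\zeta(1)-\zeta(0)+\lam_0W(1)+o_p(x)=L(1)-L(0)-(\lam-\lam_0)W(1)+o_p(x).
\]
Divide it by $x$ and take the distance to $\mathbb Z$. Under $\lam_0$ this tends to zero in probability. Under $\lam_0+x$ it tends in law to the distance from $W(1)$ to $\mathbb Z$, with $W$ taken at $\lam_0$. The latter is positive a.s., because an infinitely divisible law with infinite L\'evy measure has no atoms \cite[Theorem 27.4]{Sato}.
\end{proof}

\section{A stepwise estimator attaining the bound}\label{sec:upper}

\subsection{Construction and asymptotics}

\begin{ass}\label{A:upper}\leavevmode
\begin{enumerate}
\item The $\ep_{ij}$ are i.i.d., and $\sig\vee\sig_\ep\le\bar\sig$ for a known $\bar\sig$.
\item $X_i(t)^\top\beta+Z_i(t)^\top b_i=A_i+B_it$ for some unknown $A_i,B_i$.
\item Every individual has a visit in every interval $(s,s+1/n]\subset(0,1]$.
\end{enumerate}
\end{ass}

Both the simulation model and the data analysis of \cite{IM} have the form (2). For the result on fixed effects we add the following.

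\begin{ass}\label{A:trial}
$B_i=\beta_t+\beta_gg_i$, where the observed treatment indicators $g_i$ are i.i.d.\ Bernoulli$(1/2)$ and $\beta_g$ lies in a known compact interval $\mathcal B$ of positive length.
\end{ass}

By \eqref{Jprop} we may replace $n$ by the largest power of two not exceeding it. We keep one visit in each cell $((j-1)/n,j/n]$ and relabel it $t_{ij}$, $1\le j\le n$.

We first define a discrete version of $f\mapsto f''+\lam f'$. For times $s_1<s_2<s_3$ with gaps $d_1=s_2-s_1$ and $d_2=s_3-s_2$, write $f[s,t]=(f(t)-f(s))/(t-s)$ and set
\begin{equation}\label{Dlam}
\mathcal D_\lam f=\lam f[s_2,s_3]+q(\lam d_1,\lam d_2)\,\frac{f[s_2,s_3]-f[s_1,s_2]}{d_1+d_2},
\end{equation}
where
\[
q(x,y)=\frac{(x+y)\chi(x)}{\chi(-y)-\chi(x)},\qquad \chi(x)=\frac{x}{e^x-1}=\Big(\int_0^1e^{xs}ds\Big)^{-1}.
\]
Since $\chi$ is smooth with $\chi'<0$, the function $q$ extends to a smooth positive function on $\R^2$. The two slopes of $e^{-\lam(t-s_2)}$ are $-\lam/\chi(\lam d_1)$ and $-\lam/\chi(-\lam d_2)$. Substituting them in \eqref{Dlam} gives the second of the identities
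\begin{equation}\label{kill}
\mathcal D_\lam1=0,\qquad \mathcal D_\lam e^{-\lam t}=0,\qquad \mathcal D_\lam t=\lam.
\end{equation}

Let $\mch$ be the set of integer powers of two in $[n^{-1/4},1/16]$, and let $\uh=\min\mch$. We call its elements \emph{levels}. Fix $h\in\mch$, and put
\[
m=nh,\qquad k_h=\frac1{16h},\qquad \tau_k=\frac12+4h(k-1)\quad(1\le k\le k_h),\qquad w_h=\kappa\sqrt{nh^5},
\]
where $\kappa\in(0,1]$ is a tuning constant. The \emph{blocks} are the $2k_h$ disjoint intervals $(\tau,\tau+3h]\subset(1/2,1]$ with $\tau=\tau_k$ or $\tau=\tau_k+1/4$. Let $U_{i,\tau}(\lam)$ be the average of $\mathcal D_\lam Y_i$ over the $m$ disjoint triples
\[
(t_{i,n\tau+j},\ t_{i,n\tau+j+m},\ t_{i,n\tau+j+2m}),\qquad 1\le j\le m.
\]
Define
\[
R_{ik}(\lam)=U_{i,\tau_k}(\lam)-U_{i,\tau_k+1/4}(\lam),\qquad V_i=Y_i[t_{i,n/4},t_{i,n/2}]-Y_i[t_{i1},t_{i,n/4}].
\]
Neither depends on $(A_i,B_i)$. Finally, let
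\begin{align*}
G_h(\lam)&=\frac1{Nk_hw_h}\sum_{i,k}V_i\sin\big(w_hR_{ik}(\lam)\big),\\
\hat\pi_h(\lam)&=\frac1{Nk_h}\sum_{i,k}\cos\big(w_hR_{ik}(\lam)\big).
\end{align*}

A \emph{Newton step} for a function $F$ on a compact interval maps $x$ to the point of the interval nearest to $x-F(x)/F'(x)$. If $F'(x)=0$, it leaves $x$ unchanged.
\begin{description}
\item[Stage 1] Let $\hat\lam_{\uh}$ minimize $|G_{\uh}|$ over $\Lambda$, and accept the level $\uh$.
\item[Stage 2] Go through $h=2\uh,4\uh,\dots$ in $\mch$. If $\hat\pi_h(\hat\lam_{h/2})<1/2$, stop. Otherwise accept $h$, and obtain $\hat\lam_h$ from $\hat\lam_{h/2}$ by one Newton step for $G_h$. Let $\hat h$ be the last accepted level, and let $\hat\lam=\hat\lam_{\hat h}$.
\item[Stage 3] (Under Assumption \ref{A:trial}.) For $l\le N'=\lfloor N/2\rfloor$, put $\tilde V_l=g_{2l-1}-g_{2l}$ and
\begin{align*}
\tilde R_{lk}(\vartheta,\lam)&=\vartheta\tilde V_l-U_{2l-1,\tau_k}(\lam)+U_{2l,\tau_k}(\lam),\\
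\tilde G_h(\vartheta,\lam)&=\frac1{N'k_hw_h}\sum_{l,k}\tilde V_l\sin\big(w_h\tilde R_{lk}(\vartheta,\lam)\big).
\end{align*}
Minimize $|\tilde G_{\uh}(\cdot,\hat\lam)|$ over $\{\lam b:\lam\in\Lambda,\,b\in\mathcal B\}$. Then take one Newton step for $\tilde G_h(\cdot,\hat\lam)$ at each further accepted level. Call the result $\hat\vartheta$, and let $\hat\beta_g=\hat\vartheta/\hat\lam$.
\end{description}
The block averages are a form of pre-averaging \cite{JLMPV}. The use of early observations as an instrument for later differences follows \cite{AH}. Raising the frequency geometrically, so that each estimate resolves the periodicity at the next level, is the usual device of phase estimation \cite{Kit}.

\begin{thm}\label{thm:upper}
There is $\kappa_0>0$, depending only on $\Lambda$ and $\bar\sig$, with the following property. Fix $\kappa\in(0,\kappa_0]$ and let Assumption \ref{A:upper} hold. Then there are constants $n_0$ and $C_p$ such that, for all $p\ge2$, $n\ge n_0$, $N\ge2$, $\lam_0\in\Lambda$ and $r>0$,
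\begin{equation}\label{tail}
P\Big[\sqrt{NJ_n}\,|\hat\lam-\lam_0|>r\Big]\le C_p\Big(\frac1{r^p}+\frac{\log n}{N^p}\Big).
\end{equation}
If Assumption \ref{A:trial} also holds, the same bound holds for $\hat\beta_g-\beta_g$, uniformly in $\beta_t\in\R$ and $\beta_g\in\mathcal B$.
\end{thm}

The constants $n_0$ and $C_p$ may depend on $\kappa$, on $\sig$, on the parameter bounds and on the moments of the noises. Assumptions \ref{A:fisher} and \ref{A:levy} are not needed here.

\begin{cor}\label{cor}
Let Assumptions \ref{A:fisher}, \ref{A:levy} and \ref{A:upper} hold, and fix $A\ge1$. Uniformly over designs with $\max_in_i\le An$ and $n_0\le n\le N^A$,
\[
\inf_{\tilde\lam}\sup_{\lam\in\Lambda}E_\lam\big[(\tilde\lam-\lam)^2\big]\asymp\frac1{NJ_n},
\]
where the infimum is over all estimators, and $\hat\lam$ attains this order. Under Assumption \ref{A:trial} the same holds for $\beta_g$ and $\hat\beta_g$, with the supremum over $\Lambda\times\mathcal B$.
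\end{cor}

\begin{proof}
The lower bound follows from Theorem \ref{thm:lower} and \eqref{Jprop}. The estimators are bounded and $NJ_n\le N^{A+1}$, so the upper bound follows by integrating \eqref{tail} with $p=A+2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Throughout, $n_0\ge2^{16}$ is increased when necessary. The gaps in each triple differ from $h$ by at most $1/n\le h/2$.

\subsubsection{A single block}

\begin{lem}\label{lem:block}
For every level $h$, individual $i$ and block $(\tau,\tau+3h]$, the following hold.
\begin{enumerate}
\item $U_{i,\tau}(\lam_0)=\lam_0B_i+\xi_{i,\tau}$. Here $\xi_{i,\tau}$ is the sum of $\sig\int K_{i,\tau}\,dL_i$ and a linear combination of the errors in the block, and $K_{i,\tau}$ is a non-random probability density on $[\tau,\tau+3h]$.
\item There is $\varphi_h\in\mathbb C$, not depending on $(i,\tau)$, such that
\[
\big|E[\exp(\sqrt{-1}\,w_h\xi_{i,\tau})]-\varphi_h\big|\le Cn^{-1/2}.
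\]
For a constant $C_1\ge2$ depending only on $\Lambda$ and $\bar\sig$, the number $\pi_h:=|\varphi_h|^2$ satisfies
\begin{equation}\label{pi}
1-\pi_h\le C_1\kappa^2+C_1\min\big\{\kappa^2nh^4,\ h\,\Phi(\sqrt{nh^3})\big\}.
\end{equation}
\item $\big\|\sup_\Lambda|\p_\lam U_{i,\tau}-B_i|\big\|_p\le C_p$ and $\big\|\sup_\Lambda|\p_\lam^2U_{i,\tau}|\big\|_p\le C_ph$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For one triple, write $\mathcal D_{\lam_0}f=\sum_{l=1}^3a_lf(s_l)$. By \eqref{Dlam}, $a_1,a_3>0$ and $|a_l|\le Ch^{-2}$. The gradient of $a_l$ in $(d_1,d_2)\in[h/2,2h]^2$ is bounded by $Ch^{-3}$. By \eqref{Wker},
\[
\mathcal D_{\lam_0}W_i=\sig\int K\,dL_i,\qquad K(s)=\sum_la_l\gamma_{\lam_0}(s_l-s).
\]
By \eqref{kill}, $K$ vanishes outside $[s_1,s_3]$. It equals $a_1(e^{\lam_0(s-s_1)}-1)/\lam_0$ on $[s_1,s_2]$ and $a_3\gamma_{\lam_0}(s_3-s)$ on $[s_2,s_3]$. Thus $0\le K\le C/h$. Variation of constants gives, for $f\in C^2$,
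\begin{equation}\label{peano}
\mathcal D_{\lam_0}f=\int K(s)\{f''(s)+\lam_0f'(s)\}\,ds.
\end{equation}
Taking $f(t)=t$ shows that $\int K=1$. Now average over the $m$ triples.

(2) Let $\xi^\circ$ be the variable $\xi_{i,\tau}$ built from the same driver and errors, but with visit times $j/n$. Its law does not depend on $(i,\tau)$. Let $\varphi_h$ be its characteristic function at $w_h$. Moving the visits to $j/n$ changes each $a_l$ by at most $Ch^{-3}/n$. It changes each $K$ by at most $Ch^{-2}/n$, and only on the block. Hence
\[
w_h\|\xi_{i,\tau}-\xi^\circ\|_2\le C\sqrt{nh^5}\Big(\frac1{nh^{3/2}}+\frac1{nh^3\sqrt m}\Big)=C\Big(\frac h{\sqrt n}+\frac1{nh}\Big)\le\frac C{\sqrt n}.
\]

To prove \eqref{pi}, write $\varphi_h=\varphi^L\varphi^\ep$ for the contributions of the driver and of the errors. Then $1-\pi_h\le(1-|\varphi^L|^2)+(1-|\varphi^\ep|^2)$. Each term is at most $w_h^2$ times the corresponding variance. These variances are at most $C/h$ and $C/(mh^4)$, which gives the bounds $C\kappa^2nh^4$ and $C\kappa^2$. Next, let
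\[
\psi(u)=c_0u^2/2+\int(1-\cos ux)\,\nu(dx)\le2\Phi(u).
\]
The L\'evy--Khintchine formula gives
\[
1-|\varphi^L|^2\le2\int\psi\big(w_h\sig K^\circ(s)\big)\,ds\le Ch\,\Phi(\sqrt{nh^3}),
\]
where $K^\circ$ is the kernel of $\xi^\circ$. Here we used $w_h\sig K^\circ\le C\sqrt{nh^3}$, and $\Phi(au)\le a^2\Phi(u)$ for $a\ge1$. All these constants depend only on $\Lambda$ and $\bar\sig$.

(3) By \eqref{kill}, $U_{i,\tau}(\lam)-\lam B_i$ involves only $W_i$ and the errors. For $l=1,2,3$, \eqref{Dlam} shows that $\p_\lam^l\mathcal D_\lam f$ is a combination of the two slopes of $f$ with coefficients $O(h^{l-1})$. A slope of $W_i$ is an average of $\zeta_i$, so it is bounded in $L^p$. By \eqref{MZ}, the errors contribute at most $C_ph^{l-1}(nh^3)^{-1/2}\le C_ph^{l-1}$ to the $L^p$-norm of the block average. Conclude by using $\sup_\Lambda|F|\le|F(\lam_0)|+\int_\Lambda|F'|$.
\end{proof}

We set $\kappa_0=(68C_1)^{-1/2}$. Since $n\uh^4\le16$, \eqref{pi} gives $\pi_{\uh}\ge3/4$. If $h\le(8C_1\Phi(u_n))^{-1}$, then $nh^3\le u_n^2$, and \eqref{pi} again gives $\pi_h\ge3/4$. Let $h_*$ be the largest level not exceeding $\max\{\uh,(8C_1\Phi(u_n))^{-1}\}$. As $(8C_1\Phi(u_n))^{-1}\le1/16$, we obtain
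\begin{equation}\label{hstar}
\pi_h\ge3/4\quad\text{for all levels }h\le h_*,\qquad nh_*^4\ge(16C_1)^{-4}J_n.
\end{equation}

\subsubsection{The estimating functions}

By Lemma \ref{lem:block}(1), the variables $V_i$ and $\xi_{i,\tau}$, with $\tau$ ranging over the blocks of one level, are independent. Hence
\begin{equation}\label{cf}
\big|E[\exp(\sqrt{-1}\,w_hR_{ik}(\lam_0))]-\pi_h\big|\le Cn^{-1/2}.
\end{equation}

\begin{lem}\label{lem:G}
We have $E[G_h(\lam_0)]=0$ and $\|G_h(\lam_0)\|_p\le C_p(Nnh^4)^{-1/2}$. There is a constant $a>0$ such that $E[G_h'(\lam_0)]\ge3a$ whenever $\pi_h\ge1/4$ and $n\ge n_0$.
\end{lem}

\begin{proof}
Since $\pi_h$ is real, \eqref{cf} and \eqref{MZ} give
\[
\Big\|\sum_k\sin(w_hR_{ik}(\lam_0))\Big\|_p\le C_p\big(\sqrt{k_h}+k_hn^{-1/2}\big)\le C_p\sqrt{k_h}.
\]
The variable $V_i$ is independent of this sum, centered, and bounded in $L^p$. So $G_h(\lam_0)$ is centered, and \eqref{MZ} gives
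\[
\|G_h(\lam_0)\|_p\le C_p(Nk_hw_h^2)^{-1/2}\le C_p(Nnh^4)^{-1/2}.
\]

Let $e(t)=e^{-\lam_0(t-1/2)}$. For $t\ge1/2$,
\[
W_i(t)=W_i(\tfrac12)+\zeta_i(\tfrac12)\frac{1-e(t)}{\lam_0}+\sig\int_{1/2}^t\gamma_{\lam_0}(t-s)\,dL_i(s).
\]
Differentiate $\mathcal D_\lam e^{-\lam(t-1/2)}=0$ at $\lam_0$ and use \eqref{peano}. This gives
\[
(\p_\lam\mathcal D_\lam)|_{\lam_0}\,e=\mathcal D_{\lam_0}\big((t-\tfrac12)e\big)=-\lam_0\int Ke.
\]
Consequently,
\[
R_{ik}'(\lam_0)=c_{ik}\,\zeta_i(\tfrac12)+R_{ik}^+,\qquad c_{ik}=\int(K_{i,\tau_k}-K_{i,\tau_k+1/4})\,e,
\]
where $(R_{ik}^+,R_{ik}(\lam_0))$ is independent of $(V_i,\zeta_i(\frac12))$. As $E[V_i]=0$,
\[
E\big[V_iR_{ik}'(\lam_0)\cos(w_hR_{ik}(\lam_0))\big]=c_{ik}\,E[V_i\zeta_i(\tfrac12)]\,E\big[\cos(w_hR_{ik}(\lam_0))\big].
\]

We bound the three factors from below. The two blocks are at distance at least $1/16$, so $c_{ik}\ge\lam_0e^{-\lam_0/2}/16$. The second factor is the difference between the averages of the increasing function $\frac{\sig^2}{2\lam_0}e^{-\lam_0(1/2-t)}$ over $[t_{i,n/4},t_{i,n/2}]$ and over $[t_{i1},t_{i,n/4}]$. Their midpoints are at least $1/8$ apart, so it is at least $\sig^2e^{-\lam_0/2}/16$. By \eqref{cf}, the third factor is at least $1/5$. Averaging over $i$ and $k$ completes the proof.
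\end{proof}

\subsubsection{A deterministic lemma}

\begin{lem}\label{lem:newton}
Let $\Theta$ be a compact interval of length $|\Theta|$, and let $\theta_0\in\Theta$. Let $a,M,\del>0$ satisfy $M\del\le a/4$ and $w_{\uh}|\Theta|\le\del$. Let $\bar h\in\mch$, and suppose that for each level $h\le\bar h$ the function $F_h\in C^2(\Theta)$ satisfies
\[
F_h'(\theta_0)\ge2a,\qquad \sup_\Theta|F_h''|\le Mw_h,\qquad w_h|F_h(\theta_0)|\le a\del/24.
\]
Let $\theta_{\uh}$ minimize $|F_{\uh}|$, and obtain $\theta_h$ from $\theta_{h/2}$ by a Newton step for $F_h$. Then
\[
w_{\bar h}|\theta_{\bar h}-\theta_0|\le\frac\del6,\qquad |\theta_{\bar h}-\theta_0|\le\frac2a\sum_{h\le\bar h}(h/\bar h)^3|F_h(\theta_0)|.
\]
\end{lem}

\begin{proof}
Put $e_h=|\theta_h-\theta_0|$. We have $F_h'(\theta)\ge a$ whenever $w_h|\theta-\theta_0|\le\del$. For $h=\uh$ this covers all of $\Theta$. Hence $ae_{\uh}\le2|F_{\uh}(\theta_0)|$ and $w_{\uh}e_{\uh}\le\del/6$.

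Suppose that $w_{h/2}e_{h/2}\le\del/6$. Since $w_h=2^{5/2}w_{h/2}$, we have $w_he_{h/2}\le\del$. Taylor's formula at $\theta_{h/2}$ gives
\[
e_h\le\frac1a\Big(|F_h(\theta_0)|+\frac12Mw_he_{h/2}^2\Big)\le\frac{|F_h(\theta_0)|}a+\frac{e_{h/2}}8.
\]
Thus $w_he_h\le\del/24+\del/8=\del/6$. Both claims follow by induction.
\end{proof}

\subsubsection{Tail-probability estimate for $\hat\lam$}

Define
\[
M_h=\frac1{Nk_h}\sum_{i,k}\Big\{\sup_\Lambda|R_{ik}'|+|V_i|\sup_\Lambda|R_{ik}'|^2+\frac{|V_i|}{w_h}\sup_\Lambda|R_{ik}''|\Big\}.
\]
Then $|G_h''|\le M_hw_h$ and $|\hat\pi_h'|\le M_hw_h$ on $\Lambda$. Note that $w_h\ge\kappa h$. By Lemma \ref{lem:block}(3), each of $M_h$, $\hat\pi_h(\lam_0)$, $G_h'(\lam_0)$ and $w_hG_h(\lam_0)$ is therefore an average of $N$ independent variables that are bounded in every $L^p$. By \eqref{MZ}, each deviates from its mean by more than a given constant with probability at most $C_pN^{-p}$, for every $p$.

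Choose a constant $M$ with $E[M_h]\le M-1$, and a constant $\del>0$ with $M\del\le\min(a/4,1/8)$. Let $\Omega$ be the event that, for every level $h$,
\begin{gather*}
M_h\le M,\qquad |\hat\pi_h(\lam_0)-\pi_h|\le1/8,\qquad w_h|G_h(\lam_0)|\le a\del/24,\\
G_h'(\lam_0)\ge2a\quad\text{if }\pi_h\ge1/4.
\end{gather*}
There are at most $\log n$ levels. By \eqref{cf} and Lemma \ref{lem:G}, $P[\Omega^c]\le C_pN^{-p}\log n$ for $n\ge n_0$. Also $w_{\uh}\le6n^{-1/8}$, so $w_{\uh}|\Lambda|\le\del$ for $n\ge n_0$.

We claim that on $\Omega$ every accepted level has $\pi_h\ge1/4$, and that $\hat h\ge h_*$. We know that $\pi_{\uh}\ge3/4$. Suppose that the levels up to $h/2$ are accepted and have this property. Lemma \ref{lem:newton} gives $w_h|\hat\lam_{h/2}-\lam_0|\le\del$, whence
\[
|\hat\pi_h(\hat\lam_{h/2})-\pi_h|\le M\del+1/8\le1/4.
\]
So $h$ is accepted only if $\pi_h\ge1/4$, and it is accepted whenever $\pi_h\ge3/4$. The claim follows from \eqref{hstar}.

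Now apply Lemma \ref{lem:newton} with $\bar h=\hat h$. On $\Omega$,
\begin{equation}\label{final}
w_{\hat h}|\hat\lam-\lam_0|\le\del,\qquad |\hat\lam-\lam_0|\le\frac2a\sum_{h\in\mch}\min\{1,(h/h_*)^3\}\,|G_h(\lam_0)|.
\end{equation}
By Lemma \ref{lem:G} and \eqref{hstar}, the last sum has $L^p$-norm at most
\[
\frac{C_p}{\sqrt{Nn}}\sum_{h\in\mch}\frac{\min\{1,(h/h_*)^3\}}{h^2}\le\frac{C_p}{\sqrt{Nnh_*^4}}\le\frac{C_p}{\sqrt{NJ_n}}.
\]
Markov's inequality proves \eqref{tail}.

\subsubsection{The treatment effect}

Let $\vartheta_0=\lam_0\beta_g$. Then $\tilde R_{lk}(\vartheta_0,\lam_0)=\xi_{2l,\tau_k}-\xi_{2l-1,\tau_k}$. These variables are independent, satisfy \eqref{cf}, and are independent of the $\tilde V_l$. Also $E[\tilde V_l]=0$ and $E[\tilde V_l^2]=1/2$. The first paragraph of the proof of Lemma \ref{lem:G} therefore applies, and together with \eqref{cf} it gives
\begin{gather*}
\|\tilde G_h(\vartheta_0,\lam_0)\|_p\le C_p(Nnh^4)^{-1/2},\\
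E[\p_\vartheta\tilde G_h(\vartheta_0,\lam_0)]=\pi_h/2+O(n^{-1/2}).
\end{gather*}
Let $\tilde M_h$ be the average of $\sup_\Lambda|\p_\lam\tilde R_{lk}|$ over $l$ and $k$. Its terms do not involve $\vartheta$ or $\beta_t$, and they are bounded in every $L^p$ by Lemma \ref{lem:block}(3). Since $|\tilde V_l|\le1$,
\[
|\p_\vartheta^2\tilde G_h|\le w_h,\qquad |\p_\lam\tilde G_h|\le\tilde M_h,\qquad |\p_\lam\p_\vartheta\tilde G_h|\le\tilde M_hw_h.
\]

Put $\tilde a=1/30$ and $\tilde\del=\tilde a/4$, and choose a constant $\tilde M$ with $E[\tilde M_h]\le\tilde M-1$. Outside an event of probability at most $C_pN^{-p}\log n$, every level satisfies
\begin{gather*}
\tilde M_h\le\tilde M,\qquad w_h|\tilde G_h(\vartheta_0,\lam_0)|\le\tilde a\tilde\del/48,\\
\p_\vartheta\tilde G_h(\vartheta_0,\lam_0)\ge3\tilde a\quad\text{if }\pi_h\ge1/4.
\end{gather*}
The constant $\del$ does not enter the estimator, so we may assume that $\tilde M\del\le\tilde a\tilde\del/48$. On $\Omega$ we have $w_h|\hat\lam-\lam_0|\le\del$ for all $h\le\hat h$. Hence, for $n\ge n_0$, the functions $F_h=\tilde G_h(\cdot,\hat\lam)$ satisfy the hypotheses of Lemma \ref{lem:newton} with constants $(\tilde a,1,\tilde\del)$ and $\bar h=\hat h$. It follows that
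\[
|\hat\vartheta-\vartheta_0|\le C\sum_{h\in\mch}\min\{1,(h/h_*)^3\}\,|\tilde G_h(\vartheta_0,\lam_0)|+C|\hat\lam-\lam_0|.
\]
The sum is bounded in the same way as the one in \eqref{final}. Since $|\hat\beta_g-\beta_g|\le C(|\hat\vartheta-\vartheta_0|+|\hat\lam-\lam_0|)$, the proof is complete. \qed

\section{Gaussian quasi-likelihood and uncorrelated errors}\label{sec:uncor}

In this section only the standing assumptions of Section \ref{sec:setup} are imposed on the driver. Put
\[
J^G=\frac{1+\lam_0}{2\lam_0^2}.
\]
For times $0<t_1<\dots<t_n\le1$, let $W=(W_1(t_j))_{j\le n}$. Let $H$ be its covariance matrix at $\lam_0$, and let $\dot H=\p_\lam H$. The kernels in \eqref{Wker} are linearly independent, so $H$ is invertible.

\begin{lem}\label{lem:quad}
Let $\ep$ be a centered random vector with finite fourth moments, independent of $W$. For $F(y)=a^\top y+y^\top Ay$ with $A$ symmetric,
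\[
\{\tr(A\dot H)\}^2\le J^G\,\var[F(W+\ep)].
\]
Moreover, $\mathbf t=(t_j)_{j\le n}$ satisfies $\mathbf t^\top H^{-1}\mathbf t\le\lam_0(\lam_0+2)/\sig^2$.
\end{lem}

\begin{proof}
The number $\frac12\tr((H^{-1}\dot H)^2)$ is the Fisher information for $\lam$ in $W$ when the driver is Brownian. It is at most the information in the whole Gaussian path $(\zeta(t))_{0\le t\le1}$. The initial value contributes $1/(2\lam_0^2)$. By Girsanov's formula, the rest contributes $\sig^{-2}E\int_0^1\zeta^2=1/(2\lam_0)$. Thus $\frac12\tr((H^{-1}\dot H)^2)\le J^G$. The same argument for a constant shift of $\zeta$ gives $\mathbf t^\top H^{-1}\mathbf t\le(2\lam_0+\lam_0^2)/\sig^2$.

Return to the given driver, which has the same $H$. The vector $W$ is infinitely divisible. Let $H_0$ be its Gaussian covariance and $\nu_W$ its L\'evy measure. Its third and fourth cumulants are the corresponding moments of $\nu_W$. Conditioning on $W$, we get
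\[
\var[F(W+\ep)]\ge\var[F(W)]=2\tr((AH)^2)+a^\top H_0a+\int F^2d\nu_W\ge2\tr((AH)^2).
\]
Finally, $\{\tr(A\dot H)\}^2\le\tr((AH)^2)\,\tr((H^{-1}\dot H)^2)$ by the Cauchy--Schwarz inequality.
\end{proof}

We recall the common asymptotic covariance $\Gamma_0^{-1}S_0\Gamma_0^{-1}$ of the two GQMLEs in \cite{IM}. There the covariates are non-random, and the random effects are centered with finite moments. Let $\Sigma_i$ be the covariance matrix of $Y_i$, and let $v$ be the covariance parameter, one of whose components is $\lam$. The matrix $S_0$ is the limiting covariance of $N^{-1/2}$ times the gradient of the Gaussian log-likelihood. The matrix $\Gamma_0$ is positive definite and block diagonal, with blocks
\begin{align*}
\Gamma_{0,11}&=\lim_N\frac1N\sum_iX_i^\top\Sigma_i^{-1}X_i=S_{0,11},\\
\Gamma_{0,22}&=\lim_N\frac1{2N}\sum_i\big(\tr(\Sigma_i^{-1}\p_{v_j}\Sigma_i\,\Sigma_i^{-1}\p_{v_k}\Sigma_i)\big)_{j,k}.
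\end{align*}

\begin{prop}\label{prop:gqmle}
Whenever these limits exist, the diagonal entry of $\Gamma_0^{-1}S_0\Gamma_0^{-1}$ for $\lam$ is at least $1/J^G$. The diagonal entry for the coefficient of a covariate $g_it$ with $g_i\in\{0,1\}$ is at least $\sig^2/\{\lam_0(\lam_0+2)\}$.
\end{prop}

\begin{proof}
Let $c$ be the column of $\Gamma_{0,22}^{-1}$ corresponding to $\lam$, and put $A_i=\frac12\sum_jc_j\Sigma_i^{-1}(\p_{v_j}\Sigma_i)\Sigma_i^{-1}$. Then $N^{-1}\sum_i\tr(A_i\dot H_i)\to1$. The entry for $\lam$ is the limit of
\[
\frac1N\sum_i\var\big[(Y_i-X_i\beta)^\top A_i(Y_i-X_i\beta)\big]\ge\frac1{J^G}\Big(\frac1N\sum_i\tr(A_i\dot H_i)\Big)^2,
\]
where we used Lemma \ref{lem:quad} and Jensen's inequality. For the second claim, use $(\Gamma_{0,11}^{-1})_{jj}\ge1/(\Gamma_{0,11})_{jj}$, the inequality $\Sigma_i\ge H_i$, and the last part of the lemma.
\end{proof}

Under the assumptions of Corollary \ref{cor}, the asymptotic variance of the GQMLE thus exceeds $N$ times the minimax risk by a factor of order at least $J_n$. This factor is unbounded in $n$ whenever the driver has no Gaussian component.

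The next theorem shows that this gain requires more than uncorrelated errors. It says that, at the order $N^{-1/2}$, such errors can imitate every effect of $\lam$ except its effect on the covariance. For a model defined by moment restrictions alone, the analogous bound is due to Chamberlain \cite{Cha}. Here the alternatives must also keep the given driving process and its independence from the errors.

\begin{thm}\label{thm:uncor}
Suppose that all visit times lie in a fixed grid $\{t_1,\dots,t_n\}$. Fix the laws of the driver and of the random effects, and all parameters other than $\lam$. Let $\lam_0$ be interior to $\Lambda$, and put $\del=(NJ^G)^{-1/2}$ and $\lam_1=\lam_0+\del$.

For large $N$ there are two densities $q_0,q_1$ for the error vector on the grid, each with mean zero and covariance $\sig_\ep^2I_n$, with the following properties. Both converge to $N_n(0,\sig_\ep^2I_n)$ in total variation and in all moments as $N\to\infty$. If $P_k$ is the law of the data under $(\lam_k,q_k)$, then
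\[
\liminf_{N\to\infty}\ \inf_{\tilde\lam}\ \max_{k=0,1}P_k\Big[\sqrt N\,|\tilde\lam-\lam_k|\ge\frac1{2\sqrt{J^G}}\Big]\ge\frac14.
\]
\end{thm}

\begin{proof}
Adding the fixed and random effects and deleting visits cannot increase the total variation distance. We may thus assume that $N$ independent copies of $W+\ep$ are observed on the whole grid. Let $\phi$ be the $N_n(0,\sig_\ep^2I_n)$-density, and let $\mu_\lam$ be the law of $W=W^\lam$. Put $p=\mu_{\lam_0}*\phi>0$ and $\dot p=\p_\lam(\mu_\lam*\phi)|_{\lam_0}$. Let $\mathcal Q$ be the space of real polynomials of degree at most two.

\emph{Step 1: a quadratic score.} There is $s\in\mathcal Q$ with $\int Fsp=\int F\dot p$ for all $F\in\mathcal Q$. If $F$ has quadratic part $y^\top Ay$, the right side is $\tr(A\dot H)$. Taking $F=1$ gives $\int sp=0$. Taking $F=s$ and using Lemma \ref{lem:quad} gives
\begin{equation}\label{snorm}
\int s^2p\le J^G.
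\end{equation}

\emph{Step 2: deconvolution.} Write the characteristic function of $\mu_\lam$ as $e^{\Psi_\lam}$. By \eqref{Wker},
\[
\Psi_\lam(\xi)=\int_\R\psi_L\Big(\sig\sum_j\xi_j\{\gamma_\lam(t_j-x)-\gamma_\lam(-x)\}\Big)dx,
\]
where $\psi_L$ is the characteristic exponent of $L_1$. We have $\psi_L(0)=\psi_L'(0)=0$, and all higher derivatives of $\psi_L$ are bounded. The kernels and their $\lam$-derivatives are bounded and decay exponentially. So $\Psi_\lam$ and $\p_\lam\Psi_\lam$ are smooth in $\xi$, with all derivatives of polynomial growth.

The Fourier transform of $sp-\dot p$ is
\[
s(-\sqrt{-1}\,\nabla)\big(e^{\Psi_{\lam_0}}\hat\phi\big)-(\p_\lam\Psi_\lam)|_{\lam_0}\,e^{\Psi_{\lam_0}}\hat\phi.
\]
Since $\hat\phi$ is Gaussian, this is $e^{\Psi_{\lam_0}}$ times a Schwartz function with Hermitian symmetry. Hence there is a real Schwartz function $r$ with
\begin{equation}\label{deconv}
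sp-\dot p=\mu_{\lam_0}*r.
\end{equation}
By Step 1, the Fourier transform of the left side vanishes at the origin together with its first two derivatives. The same is then true of $\hat r$. That is, $\int Fr=0$ for all $F\in\mathcal Q$.

\emph{Step 3: the error laws.} Let $r_0(y)=|r(y)|+|r(-y)|$. Choose $b>0$ so large that
\[
\Sigma'=\sig_\ep^2I_n+b^{-1}\int(\sig_\ep^2I_n-yy^\top)\,r_0(y)\,dy
\]
is positive definite. Let $\bar r$ be the sum of $r_0$ and $b$ times the $N_n(0,\Sigma')$-density, and let $\bar b=\int\bar r$. Then $\bar r/\bar b$ is a density with mean zero and covariance $\sig_\ep^2I_n$, and $\bar r\ge|r|$. For $\del\bar b\le1/2$, set
\[
q_0=(1-\del\bar b)\phi+\del\bar r,\qquad q_1=q_0+\del r.
\]
Both are densities, are at least $\phi/2$, and have the stated moment and convergence properties.

\emph{Step 4: the Hellinger distance.} Let $p_k=\mu_{\lam_k}*q_k$ and $r_1=\bar r-\bar b\phi+r$. By \eqref{deconv},
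\[
p_1-p_0-\del sp=\big\{(\mu_{\lam_1}-\mu_{\lam_0})*\phi-\del\dot p\big\}+\del\,(\mu_{\lam_1}-\mu_{\lam_0})*r_1.
\]
We have $(\mu_\lam*f)(y)=E[f(y-W^\lam)]$. By \eqref{Wker} and the Sobolev inequality, $\lam\mapsto W^\lam$ has a $C^2$-version whose $C^2(\Lambda)$-norm has all moments. The derivatives of $\phi$ and the local Lipschitz constant of $r_1$ decay faster than any power. Apply Taylor's formula in $\lam$ to the first term and the Lipschitz bound to the second, and use $(1+|y-w|)^{-1}\le(1+|w|)/(1+|y|)$. We obtain
\[
|p_1-p_0-\del sp|\le\del^2\varrho,\qquad \varrho(y)=C(1+|y|)^{-n-1}.
\]
Since $p_0,p_1\to p$ pointwise, $\del^{-2}(\sqrt{p_1}-\sqrt{p_0})^2\to s^2p/4$ pointwise.

For domination, recall that $p_0\ge p/2$. At points where $\del\varrho\le|s|p$,
\[
(\sqrt{p_1}-\sqrt{p_0})^2\le(p_1-p_0)^2/p_0\le8\del^2s^2p.
\]
At all other points, $(\sqrt{p_1}-\sqrt{p_0})^2\le|p_1-p_0|\le2\del^2\varrho$. Dominated convergence and \eqref{snorm} now give
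\[
d_{TV}(P_0,P_1)^2\le N\int(\sqrt{p_1}-\sqrt{p_0})^2\longrightarrow\frac1{4J^G}\int s^2p\le\frac14.
\]
The two-point argument completes the proof.
\end{proof}

\section{Concluding remarks}

How far the results of \cite{IM} on $\lam$ can be improved depends on what is assumed of the measurement errors. If they are only uncorrelated, then for $N\to\infty$ no estimator and no fixed grid, however fine, brings the minimax error below a constant multiple of $(NJ^G)^{-1/2}$. If they are independent, then under the assumptions of Corollary \ref{cor} the minimax error is of order $(NJ_n)^{-1/2}$, and ignorance of the noise distributions costs at most a constant factor. Since Theorem \ref{thm:lower} holds for all designs, evenly spread visits are then optimal in order.

These results concern orders. We have not determined the efficient constant or a limit distribution. Our threshold $n_0$ is far larger than the number of visits in a clinical study, so the estimator shows that the rate is attainable and is not tuned for practice. The upper bound is proved for affine trends, whereas the lower bounds for $\lam$ allow arbitrary covariates.

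\end{document}
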